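# The Sample Complexity of Online Weighted Paging with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In online weighted paging, a cache of $k$ slots serves requests for pages with different fetching costs. Levy, Touitou and Rosenberg (NeurIPS'24) showed that the optimal competitive ratio $O(\log k)$ is attainable, up to additive regret, when these costs must be learned from samples. Their algorithm keeps consuming samples for as long as it runs.

We determine how far the sampling can be reduced. For cost distributions with monotone hazard rate, the best competitive ratio with $m\ge2$ samples per page is $k^{1/m}$ up to a factor $O(\log k)$. For ratio $O(\log k)$, $\Theta(\log k)$ samples per page are necessary and sufficient, whatever the number of pages and requests. With one sample, no finite ratio is possible. For weights in $[\epsilon,1]$, which covers the multi-level cache that motivated the problem, we find the optimal ratio up to a constant factor for all $k$, $m$ and $\epsilon$. The lower bounds hide light pages among heavy pages with the same samples. The upper bounds rest on a reduction in which each weight estimate may fail with probability $1/k$, however many pages there are.

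## 1 Introduction

**Paging with unknown weights.** In online weighted paging, $T$ requests for $n$ pages arrive one at a time. The requested page must be placed in a cache of size $k$, and fetching page $p$ costs $w_p$. With known weights, the randomized competitive ratio is $\Theta(\log k)$ [3, 8].

Levy, Touitou and Rosenberg [12] introduced the variant OWP-UW, in which $w_p$ is the mean of an unknown distribution that the algorithm can only sample. Their motivating example is an L1 cache, where a miss costs $\epsilon$ or $1$ according to whether the block is found in L2. They achieve expected cost $O(\log k)\cdot\mathrm{OPT}+\tilde O(\sqrt{nT})$.

**Learning from few samples.** A central part of [12] is an interface that supplies a fractional solver with a new sample for each unit of a page that it evicts. The number of samples can therefore grow linearly in $T$. A system may prefer to time a few fetches of each page and then stop measuring. We ask how many measurements it needs.

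For well-behaved distributions, $O(\log n)$ samples make all $n$ estimates accurate simultaneously. But $n$ is the size of the address space, and the guarantees of paging usually do not depend on it. With fewer samples, some heavy pages will look light, the mistakes will never be corrected, and these are the pages that an algorithm prefers to evict.

### 1.1 Our Results

An *$m$-sample algorithm* sees at most $m$ samples of each page. We first consider distributions with monotone hazard rate (MHR), which include uniform, truncated exponential and other log-concave densities.

**Theorem 1.** *Suppose that all cost distributions are MHR.*

*(a) For $1\le m\le\log_2k$, every $m$-sample algorithm with $\mathbb E[\mathrm{ON}]\le\alpha\cdot\mathrm{OPT}+o(T)$ has $\alpha=\Omega(mk^{1/m})$. This holds even for uniform distributions and $n=k+1$.*

*(b) For $m\ge2$, there is an $m$-sample algorithm with $\mathbb E[\mathrm{ON}]\le O(k^{1/m}\log k)\cdot\mathrm{OPT}$ for all $n$ and $T$.*

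*(c) For $m\ge2$ and $n=k+1$, there is one with $\mathbb E[\mathrm{ON}]\le O(mk^{1/m})\cdot\mathrm{OPT}$.*

For $m=(\ln k)/x$, the lower bound is $\Omega((e^x/x)\log k)$. Hence **$\Theta(\log k)$ samples per page are necessary and sufficient for ratio $O(\log k)$**, and no regret term is then needed. Two samples give ratio $\tilde\Theta(\sqrt k)$. The condition $m\ge2$ cannot be dropped.

**Theorem 2.** *Let $k=2$. For every one-sample algorithm and every $M>0$, there is an input with three pages and uniform distributions on which $\mathrm{OPT}\le3$ and $\mathbb E[\mathrm{ON}]>M$.*

For the motivating example of [12], our bounds match for all parameters.

**Theorem 3.** *Let $0<\epsilon\le1$ and $m\ge1$. For arbitrary cost distributions with means in $[\epsilon,1]$, the optimal competitive ratio of $m$-sample algorithms is*
$$\Theta\left(\log k\cdot\left(1+\frac1\epsilon\min\left\{1,\frac{\log k}{m}\right\}\right)\right).$$
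*The upper bound has no regret term. The lower bound holds even if regret $o(T)$ is allowed and all costs lie in $\{\epsilon,1\}$.*

With no assumption on the distributions, a shortage of samples causes regret.

**Theorem 4.** *For arbitrary distributions on $(0,1]$, there is an $m$-sample algorithm with $\mathbb E[\mathrm{ON}]\le O(\log k)\cdot\mathrm{OPT}+O(T\log^2k/m)$. Conversely, every $m$-sample algorithm has an input with at most $2k$ pages on which $\mathrm{OPT}\le k$ and $\mathbb E[\mathrm{ON}]\ge T/(50m)$.*

So on inputs with at most $n$ pages, where $2k\le n\le T$, the guarantee of [12] needs $\tilde\Theta(\sqrt{T/n})$ samples per page, and that many suffice.

### 1.2 Our Techniques

**Decoys.** We plant $L$ light pages among $k+1$ pages, and choose the distributions so that about $L$ heavy pages produce samples distributed exactly like light ones. The algorithm then pays a heavy price on a constant fraction of its misses. The optimum evicts only light pages, and also misses about $\ln L$ times less often.

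**Budgets in place of a union bound.** Suppose that each weight is badly underestimated with probability $1/k$. A fixed set of $k$ pages then contains about one bad page. The set of pages that an algorithm evicts, however, depends on the estimates and may concentrate on the bad pages.

We give each page a budget that bounds what an offline optimum for the estimated weights could have spent on it, under any future requests. The budgets sum to $O(k)$ times that optimum. Moreover, lowering the estimate of a page cannot increase its budget. Bad pages therefore hold only an $O(1/k)$ share of the total budget in expectation, and the two factors of $k$ cancel. We enforce the budgets by raising the price of a page that overspends.

### 1.3 Related Work

The closest work is [12], from which we take the model and the idea of sampling by evicting and re-fetching. We know of no earlier bounds on the number of samples that OWP-UW requires. Our lower bound extends the $(k+1)$-page construction of Fiat et al. [8], and our main algorithm uses that of Bansal, Buchbinder and Naor [3] as a black box.

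Guarantees from few samples are well studied for prophet inequalities [2, 14] and online allocation [7]. There, samples describe future arrivals, whose values are revealed on arrival. Here, the costs stay hidden. Caching with limited predictions [5, 10] also concerns information about future requests.

Several of our tools have precedents. Lemma 4 is a substitutes property of the kind known for network flows [9], and is related to the quasiconvexity of work functions [11]. Lemma 5 is in the spirit of the work function analysis for weighted stars [4]. Prices that grow with a page's miss count appear in paging with convex objectives [6, 13]. The algorithm of Theorem 1(c) combines page ages, as in GreedyDual [15], with a polynomial potential of the kind used for bandits [1].

## 2 Preliminaries

The cache has $k\ge2$ slots and starts empty. An input consists of requests $p_1,\dots,p_T$ and, for each page $p$, a distribution $\mathcal D_p$ on $(0,1]$ with mean $w_p$. The input is fixed before any samples or coins are drawn. A distribution is MHR if it is continuous and $x\mapsto-\ln\Pr[X>x]$ is convex.

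Each fetch of $p$ costs $w_p$. Charging evictions instead, as in the formal model of [12], changes the cost of any schedule by at most $k$. We write $\mathrm{ON}$ for the algorithm's cost, $\mathrm{OPT}_v$ for the offline optimum under weights $v$, and $\mathrm{OPT}=\mathrm{OPT}_w$. Every requested page is fetched at least once, so $\sum_pv_p\le\mathrm{OPT}_v$, where the sum is over requested pages.

An $m$-sample algorithm receives $m$ independent samples from each $\mathcal D_p$ and no other feedback on costs.

- In the lower bounds, it receives all samples and $T$ in advance, for free. These bounds therefore hold however the samples are timed.
- In the upper bounds, it receives the samples of $p$ at the first request for $p$. Obtaining them by evicting and re-fetching adds $m\sum_pw_p\le\min\{m\cdot\mathrm{OPT},mn\}$ to the cost. This affects neither Theorem 1 for $m=O(\log k)$ nor the consequence stated after Theorem 4.

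**Fact 1** ([3]). *There is a randomized online algorithm $\mathcal A$ for weighted paging, which is told each positive weight at the page's first request, whose expected cost on every fixed input is at most $\kappa$ times the optimum, where $1\le\kappa=O(\log k)$.*

No additive term is needed, since fetching and eviction costs differ by at most the total weight of the requested pages. By the standard conversion to a lazy algorithm, we assume that $\mathcal A$ fetches a page only when it is requested.

We also use Chebyshev's association inequality: if $f\ge0$ is nondecreasing and $g\ge0$ is nonincreasing, then $\mathbb E[f(X)g(X)]\le\mathbb E[f(X)]\,\mathbb E[g(X)]$.

## 3 Algorithmic Framework and Analysis Overview

Our upper bounds for general $n$ follow from one reduction.

**Definition 1.** Positive random estimates $(v_p)$ are *$\rho$-reliable* for positive weights $(w_p)$ if they are independent and, for every $p$,
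$$\mathbb E[v_p]\le2w_p\qquad\text{and}\qquad\Pr[w_p>\lambda\rho v_p]\le\frac1{k\lambda^2}\quad\text{for all }\lambda\ge1 .$$

**Theorem 5.** *There is an online algorithm that, given $\rho$-reliable estimates for $w$, has expected cost $O(\rho\log k)\cdot\mathrm{OPT}_w$ under the weights $w$.*

The algorithm has two components, neither of which needs to know $\rho$.

*Budgets.* In Section 4 we define a number $b_t\ge1$ for each request $t$. It depends only on $p_1,\dots,p_t$ and their estimates, and is nondecreasing along the requests for each page. Let $B_p=v_pb_t$, where $t$ is the last request for $p$.

**Lemma 1.** *For every request sequence and all positive $v$:*

*(a) There is a schedule $S^*$ of cost at most $2\,\mathrm{OPT}_v$ under $v$, which fetches pages only on request and, for every $t$, fetches $p_t$ at most $b_t$ times in rounds $1,\dots,t$.*

*(b) $\sum_pB_p\le(k+1)\,\mathrm{OPT}_v$.*

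*(c) With the other estimates fixed, $B_p$ is nondecreasing in $v_p$.*

*Pricing.* In Section 5 we run $\mathcal A$ with prices derived from the budgets. Let $g(x)=x^{3/2}$ for $x>1$, and $g(x)=0$ otherwise.

**Lemma 2.** *Fix the requests, positive vectors $v$ and $w$, and $\rho>0$. In expectation over its coins, the cost of Algorithm 1 under $w$ is at most*
$$4\kappa\rho\,\mathrm{OPT}_v+480\,\kappa\rho\sum_pB_p\,g\!\left(\frac{w_p}{\rho v_p}\right).$$

## 4 Fetch Budgets

For a request $s$, let $e_s+1$ be the time of the next request for $p_s$, with $e_s=T$ if there is none. Let $J_s=\{s+1,\dots,e_s\}$. For request costs $c\in\mathbb R_{\ge0}^T$, define
$$W_t(c)=\min\Big\{\sum_sc_sx_s\;:\;x\in\{0,1\}^T,\ \sum_{s:\,r\in J_s}(1-x_s)\le k-1\ \text{ for all }r\le t\Big\}.$$
Here $x_s=1$ means that $p_s$ is evicted before its next request, so $W_t$ is the optimal eviction cost of the first $t$ requests. It is nondecreasing in $t$ and in $c$, and depends only on $p_1,\dots,p_t$ and $c_1,\dots,c_t$.

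Let $c^{-s}$ be $c$ with coordinate $s$ set to zero. The *saving* of request $s$ is
$$\beta_s(c)=W_{e_s}(c)-W_{e_s}(c^{-s})\ge0 .$$
It is known by the time $p_s$ is requested again.

We identify $v$ with the request costs $c_s=v_{p_s}$, and write $v[p\to u]$ for $v$ with $v_p$ replaced by $u$. The budget of a request $t$ with $p_t=p$ is
$$b_t=1+\frac1{v_p}\,\inf_{u\ge v_p}\ \sum_{s<t:\ p_s=p}\beta_s\big(v[p\to u]\big).\tag{1}$$

Two properties of the savings lead to Lemma 1: future requests cannot increase a saving, and all savings sum to at most $kW_T$. The infimum in (1) provides monotonicity. The proofs are in Appendix A.

## 5 Pricing Algorithm

Algorithm $\mathcal A$ expects fixed weights, so we present a page to it under a new name whenever its price changes. We call these names *copies*. Let $\Lambda=96\kappa$.

**Algorithm 1.** Upon request $t$, with $p_t=p$:

1. Compute $b_t$ by (1).
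2. Let $N_t=\sum_{s<t:\,p_s=p}f_s$, where $f_s$ is the probability, over the coins of $\mathcal A$, that $\mathcal A$ fetches in round $s$.
3. Let $i_t=\lfloor\log_2(N_t/\Lambda)\rfloor$, with $i_t=-\infty$ if $N_t=0$, and let $j_t=\lceil\log_2b_t\rceil$. Set the price
$$\pi_t=v_p\cdot4^{\max\{0,\;i_t-j_t\}}.$$
4. If this is the first request for $p$, or $\pi_t$ differs from its previous price, create a new copy of $p$ with weight $\pi_t$.
5. Request the newest copy of $p$ from $\mathcal A$. Keep in the real cache exactly those pages whose newest copy is in the cache of $\mathcal A$.

The real cache is feasible, and it fetches $p$ only when $\mathcal A$ fetches a copy of $p$. Step 2 uses probabilities rather than realized fetches. For fixed $v$, the input to $\mathcal A$ is therefore deterministic, and Fact 1 applies to it. Lemma 2 and Theorem 5 are proved in Appendix B, and Appendix C derives the upper bounds of Section 1.1.

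## 6 Lower Bounds

The following lemma gives the lower bounds of Theorems 1 and 3.

**Lemma 3.** *Let $L$ be an integer with $2\le L\le(k+1)/2$, and let $\gamma=(L/(k+1))^{1/m}$. Let $\mathcal D_{\rm lo}$ and $\mathcal D_{\rm hi}$ have means $w_{\rm lo}$ and $w_{\rm hi}$, and suppose that $\mathcal D_{\rm hi}=\gamma\mathcal D_{\rm lo}+(1-\gamma)\mathcal D'$ for some distribution $\mathcal D'$. If an $m$-sample algorithm satisfies $\mathbb E[\mathrm{ON}]\le\alpha\cdot\mathrm{OPT}+o(T)$ on inputs over $k+1$ pages with these two distributions, then*
$$\alpha\ge\frac{w_{\rm hi}}{4w_{\rm lo}}\ln L .$$

A small $L$ permits a large gap between the two weights, while a large $L$ increases the advantage of knowing the future. We use $L=2^m$ for uniform distributions and $L\approx\sqrt k$ for costs in $\{\epsilon,1\}$.

Theorem 2 uses a different construction, a sequence of rent-or-buy decisions. With one sample, a competitive algorithm must distrust the sample at most scales. We repeatedly narrow the weight to a range of distrusted scales, and each time force a needless eviction. The proofs are in Appendix D.

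## 7 Conclusions

For MHR costs, and for weights in a fixed range $[\epsilon,1]$, the number of samples that weighted paging needs per page is independent of $n$ and $T$.

Some questions remain. For MHR costs with $n\gg k$ and $m\ll\log k$, our bounds differ by a factor $O((\log k)/m)$, and the regret bounds of Theorem 4 differ by $O(\log^2k)$. Our lower bounds cap the samples of every page, so they do not rule out a smaller average under adaptive allocation. We have also not tried to optimize running time.

## A Analysis of the Budgets

**Lemma 4.** *For all $c$ and $s$, $\;W_T(c)-W_T(c^{-s})\le\beta_s(c)$.*

*Proof.* Each variable in the program for $W_t$ appears in consecutive constraints, so the constraint matrix is totally unimodular and the LP relaxation is exact. Give constraint $r$ the multiplier $Z(r)-Z(r-1)\ge0$. By LP duality, $W_t(c)$ is the maximum of
$$D_c(Z)=\sum_{s'}\min\{c_{s'},\,Z(e_{s'})-Z(s')\}-(k-1)\big(Z(T)-Z(0)\big)$$
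over nondecreasing $Z:\{0,\dots,T\}\to\mathbb R$ that are constant on $\{t,\dots,T\}$.

Each term of $D_c$ is a concave function of a difference of two coordinates. Hence $D_c$ is unchanged by adding a constant to $Z$, and it is supermodular:
$$D_c(Z)+D_c(Y)\le D_c(Z\vee Y)+D_c(Z\wedge Y),$$
where $\vee$ and $\wedge$ denote pointwise maximum and minimum.

Write $e=e_s$. Let $Z$ be optimal for $W_T(c)$, and let $Y$ be optimal for $W_e(c^{-s})$, shifted so that $Y(e)=Z(e)$. Both $Z\vee Y$ and $X=Z\wedge Y$ are nondecreasing. Moreover, $X$ is constant from $e$ onward, and $X(e)-X(s)\ge Z(e)-Z(s)$. Therefore
$$\begin{aligned}
W_T(c)+W_e(c^{-s})&=D_{c^{-s}}(Z)+D_{c^{-s}}(Y)+\min\{c_s,Z(e)-Z(s)\}\\
&\le D_{c^{-s}}(Z\vee Y)+D_{c^{-s}}(X)+\min\{c_s,X(e)-X(s)\}\\
&=D_{c^{-s}}(Z\vee Y)+D_c(X)\\
&\le W_T(c^{-s})+W_e(c).\qquad\blacksquare
\end{aligned}$$

**Lemma 5.** *For all $c$, $\;\sum_s\beta_s(c)\le kW_T(c)$.*

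*Proof.* Let $d_s(t)=W_t(c)-W_t(c^{-s})\in[0,c_s]$. Since $d_s(s)=0$,
$$\sum_s\beta_s(c)=\sum_{t=2}^T\ \sum_{s:\,t\in J_s}\big(d_s(t)-d_s(t-1)\big).$$
Fix $t$ and an optimal solution $x$ for $W_{t-1}(c)$. If $x_s=1$, then $d_s(t-1)=c_s$, so the term of $s$ is at most zero.

If $t\in J_s$, then $s=t-1$ or $t-1\in J_s$. By the constraint at time $t-1$, at most $k$ such indices have $x_s=0$. Each contributes at most $W_t(c)-W_{t-1}(c)$, because $W_t(c^{-s})\ge W_{t-1}(c^{-s})$. Summing over $t$ proves the lemma. ∎

*Proof of Lemma 1.* Any schedule yields a feasible $x$, by setting $x_s=1$ when $p_s$ is absent at some time in $J_s$. Each such $s$ corresponds to a distinct eviction, which follows a fetch of the same page. Thus $W_T(v)\le\mathrm{OPT}_v$.

(a) Let $x$ be optimal for $W_T(v)$. After request $s$, the schedule $S^*$ evicts $p_s$ if $x_s=1$, and otherwise keeps it until its next request. This is feasible and costs at most $\sum_pv_p+W_T(v)\le2\,\mathrm{OPT}_v$.

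Fix $t$, let $p=p_t$, let $s_1<\dots<s_j$ be the earlier requests for $p$, and let $u\ge v_p$. For $0\le i\le j$, let $c^i$ equal $u$ at $s_1,\dots,s_i$, equal $0$ at $s_{i+1},\dots,s_j$, and agree with $v$ elsewhere. Then
$$v_p\sum_{i=1}^jx_{s_i}\le W_T(v)-W_T(c^0)\le W_T(c^j)-W_T(c^0)\le\sum_{i=1}^j\beta_{s_i}(c^i).$$
The first step uses $x$ as a solution for $c^0$. The second uses $c^j\ge v$. The third telescopes Lemma 4, since $c^{i-1}=(c^i)^{-s_i}$.

The vectors $c^i$ and $v[p\to u]$ agree up to index $e_{s_i}$, so $\beta_{s_i}(c^i)=\beta_{s_i}(v[p\to u])$. Taking the infimum over $u$ gives $1+\sum_ix_{s_i}\le b_t$. The left side is the number of fetches of $p$ in rounds $1,\dots,t$.

(b) Take $u=v_p$ in (1) and apply Lemma 5. This gives $\sum_pB_p\le\sum_pv_p+kW_T(v)\le(k+1)\,\mathrm{OPT}_v$.

(c) We have $B_p=v_p+\inf_{u\ge v_p}\phi(u)$ for a function $\phi$ that does not depend on $v_p$. ∎

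## B Proofs from Section 5

### B.1 Proof of Lemma 2

Let $C_p=\sum_{t:\,p_t=p}\pi_tf_t$, so that $C=\sum_pC_p$ is the expected cost of $\mathcal A$ on the copies. We first show that
$$C\le4\kappa\,\mathrm{OPT}_v.\tag{2}$$

**An offline schedule for the copies.** Follow $S^*$, holding the newest copy of each page that it holds. This schedule fetches in round $t$ only if $S^*$ does or a copy is created. The rounds in which $S^*$ fetches and $\pi_t=v_{p_t}$ cost at most $2\,\mathrm{OPT}_v$ in total, and they include all first requests. Call the remaining cost *extra*.

Fix $p$. Both $i_t$ and $j_t$ are nondecreasing along the requests for $p$. For $i>j\ge0$, the requests with $(i_t,j_t)=(i,j)$ are therefore consecutive among them, and we call them *block* $(i,j)$. Every extra cost on $p$ is of one of three kinds:

- A fetch by $S^*$ in a block $(i,j)$. There are at most $2^j$ of these, by Lemma 1(a).
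- A new copy at the first request of a block.
- A new copy of price $v_p$ at the request for $p$ that follows a block.

So block $(i,j)$ accounts for at most $v_p4^{i-j}(2^j+2)\le3v_p4^i2^{-j}$. Fix an $i$ that has a nonempty block, and let $j$ be the smallest index for which block $(i,j)$ is nonempty. Summing a geometric series, all blocks with this $i$ account for at most $6v_p4^i2^{-j}$.

**Charging the extra cost.** Consider the requests for $p$ with $i_t=i-1$. They precede block $(i,j)$, so they have $j_t\le j$ and $\pi_t\ge v_p4^{i-1-j}$. Since $N_t$ grows by at most $1$ per request, their values $f_t$ sum to at least $\Lambda2^{i-1}-1\ge\Lambda2^{i-2}$. As $i>j$, they contribute at least
$$v_p4^{i-1-j}\Lambda2^{i-2}\ge\frac\Lambda8\,v_p4^i2^{-j}$$
to $C_p$. These sets of requests are disjoint for different $i$, so the extra cost on $p$ is at most $48C_p/\Lambda$. Fact 1 gives
$$C\le\kappa\left(2\,\mathrm{OPT}_v+\frac{48C}\Lambda\right)=2\kappa\,\mathrm{OPT}_v+\frac C2,$$
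which proves (2).

**The true cost.** The expected true cost on $p$ is at most $\sum_{t:\,p_t=p}w_pf_t$. Requests with $w_p\le\rho\pi_t$ contribute at most $\rho C_p$.

Let $x=w_p/(\rho v_p)$. Any other request has $x>1$ and $4^{i_t-j_t}<x$. Using $2^{j_t}<2b_t\le2B_p/v_p$, we get
$$N_t<2\Lambda\,2^{j_t}\sqrt x\le4\Lambda\sqrt x\,B_p/v_p .$$
Applying this to the last such request, their values $f_t$ sum to at most $4\Lambda\sqrt xB_p/v_p+1\le5\Lambda\sqrt xB_p/v_p$. Since $w_p=\rho xv_p$, they contribute at most $5\Lambda\rho B_pg(x)$. Summing over $p$ and using (2) proves the lemma. ∎

### B.2 Proof of Theorem 5

Let $G_p=g(w_p/(\rho v_p))$. By reliability,
$$\mathbb E[G_p]\le\frac1k+\int_1^\infty\frac32\lambda^{1/2}\cdot\frac{d\lambda}{k\lambda^2}=\frac4k .$$
Condition on all estimates except $v_p$. Then $B_p$ is nondecreasing in $v_p$ by Lemma 1(c), and $G_p$ is nonincreasing. Independence and the association inequality give $\mathbb E[B_pG_p]\le\frac4k\mathbb E[B_p]$. By Lemma 1(b),
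$$\sum_p\mathbb E[B_pG_p]\le\frac{4(k+1)}k\,\mathbb E[\mathrm{OPT}_v]\le6\,\mathbb E[\mathrm{OPT}_v].$$
Evaluating a fixed optimal schedule for $w$ under $v$ shows that $\mathbb E[\mathrm{OPT}_v]\le2\,\mathrm{OPT}_w$. Lemma 2 completes the proof. ∎

## C Choosing the Estimates

Let $\bar X_p$ be the mean of the $m$ samples of $p$.

*Proof of Theorem 1(b).* Let $X$ be MHR with mean $w$, and let $R(x)=-\ln\Pr[X>x]$. The variable $R(X)$ is exponential with mean $1$, so $R(w)\le1$ by Jensen's inequality. By convexity and $R(0)=0$, we have $\Pr[X\le xw]\le R(xw)\le x$ for $x\in[0,1]$. Thus $X/w$ stochastically dominates a uniform variable on $[0,1]$, and for all $x>0$,
$$\Pr[\bar X_p\le xw_p]\le\frac{(mx)^m}{m!}\le(ex)^m.\tag{3}$$
For $m\ge2$, the estimates $v_p=\bar X_p$ are therefore $ek^{1/m}$-reliable. Apply Theorem 5. ∎

*Proof of the upper bounds in Theorems 3 and 4.* For $\epsilon>0$, let
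$$v_p=\max\{\bar X_p,\epsilon\},\qquad w'_p=\max\{w_p,\epsilon\},\qquad\rho=2+\frac{24\ln k}{\epsilon m}.$$
Then $\mathbb E[v_p]\le2w_p'$. The event $w_p'>\lambda\rho v_p$ requires both $w_p>\lambda\rho\epsilon$ and $\bar X_p<w_p/2$. By the Chernoff bound, its probability is at most
$$e^{-m\lambda\rho\epsilon/8}\le k^{-3\lambda}\le\frac1{k\lambda^2}.$$
So $v$ is $\rho$-reliable for $w'$.

In Theorem 3 we have $w'=w$. Since $w_p\le v_p/\epsilon$ always holds, $v$ is also $(1/\epsilon)$-reliable. Apply Theorem 5 with $\min\{\rho,1/\epsilon\}$.

In Theorem 4, take $\epsilon=(\ln k)/m$, so that $\rho=26$. Apply Theorem 5 to $w'$, and use $w\le w'$ and $\mathrm{OPT}_{w'}\le\mathrm{OPT}+\epsilon T$. ∎

*Proof of Theorem 1(c).* Let $v_p=\bar X_p$, $q=2m$ and $x_p=w_p/v_p$. Each page has an age $a_p$, initially $0$, and we put $y_p=(a_p/v_p)^q$.

No eviction is needed until the $(k+1)$-st distinct page arrives. From that request on, serve a request for $r$ as follows. Set $a_r=0$, and raise all other ages at unit speed until $\sum_py_p=1$. If $r$ is not in the cache, evict a page $p\ne r$ with probability proportional to the increase in $y_p$. By induction, $p$ is the missing page with probability $y_p$, and it is evicted with probability equal to the increase in $y_p$.

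By Hölder's inequality, the expected eviction cost grows at rate
$$\sum_{p\ne r}q\,x_p\,y_p^{1-1/q}\le q\|x\|_q .$$

Fix an optimal schedule for $w$, and let $N_p^*$ be its number of evictions of $p$. Whenever ages are being raised, this schedule has evicted some page $p\neq r$ since the last request for $p$. The age of that page is rising, and it cannot exceed $v_p$ before $p$ is requested again. So the total raising time is at most $\sum_pv_pN_p^*$.

The association inequality gives $\mathbb E[v_p\|x\|_q]\le w_p\,\mathbb E\|x\|_q$. Adding the first fetches,
$$\mathbb E[\mathrm{ON}]\le\big(1+q\,\mathbb E\|x\|_q\big)\,\mathrm{OPT}.$$
Let $\theta=e(k+1)^{1/m}$. By (3), $\sum_p\Pr[x_p>u]\le(\theta/u)^m$. Integrating gives
$$\mathbb E\sum_p\min\{x_p,\theta\}^q\le2\theta^q\qquad\text{and}\qquad\mathbb E\sum_p(x_p-\theta)^+\le\frac\theta{m-1}.$$
By the triangle inequality and Jensen's inequality, $\mathbb E\|x\|_q\le3\theta$. ∎

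## D Proofs from Section 6

### D.1 Decoy Instances

*Proof of Lemma 3.* Choose $L$ of the $k+1$ pages uniformly at random to be *light*, with distribution $\mathcal D_{\rm lo}$. The others are *heavy*, with distribution $\mathcal D_{\rm hi}$. Draw the requests uniformly and independently of everything else.

**The online cost.** Generate each sample of a heavy page by first choosing a component of the mixture. Call a heavy page a *decoy* if all its $m$ samples come from $\mathcal D_{\rm lo}$. The number $Z$ of decoys is binomial with mean $\mu=(k+1-L)\gamma^m\ge L/2$.

Let $U$ be the set of light pages and decoys. The samples of all pages in $U$ have the same law. Hence, given $U$ and all samples, the light pages form a uniformly random $L$-subset of $U$. This remains true given the requests and the algorithm's coins. So every page has conditional expected weight at least $w_{\rm hi}Z/(Z+L)$.

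Given $U$ and the samples, each request is a miss with probability at least $1/(k+1)$. For $Z'\sim\mathrm{Bin}(k-L,\gamma^m)$, Jensen's inequality gives
$$\mathbb E\left[\frac Z{Z+L}\right]=\mu\,\mathbb E\left[\frac1{Z'+1+L}\right]\ge\frac\mu{\mu+1+L}\ge\frac14 .$$
Therefore $\mathbb E[\mathrm{ON}]\ge w_{\rm hi}T/(4(k+1))$.

**The offline cost.** On a miss with a full cache, evict the cached light page whose next request is furthest away. Apart from first requests, all misses are on light pages. After such a miss, the next one occurs when all other $L-1$ light pages have been requested. These waiting times are independent and identically distributed, with mean
$$(k+1)\sum_{i=1}^{L-1}\frac1i\ge(k+1)\ln L .$$
By the elementary renewal theorem, $\mathbb E[\mathrm{OPT}]\le w_{\rm lo}T/((k+1)\ln L)+o(T)$. Average the assumed guarantee over the random input and let $T\to\infty$. ∎

*Proof of Theorem 1(a).* If $2^{m+1}\le k+1$, take $L=2^m$, so that $\gamma=2(k+1)^{-1/m}$. Let $\mathcal D_{\rm hi}$ be uniform on $(0,1]$ and $\mathcal D_{\rm lo}$ uniform on $(0,\gamma]$. Lemma 3 gives $\alpha\ge\frac{\ln2}8m(k+1)^{1/m}$. Otherwise $k^{1/m}\le4$, and the $\Omega(\log k)$ bound for equal weights [8] suffices. ∎

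*Proof of the lower bound in Theorem 3.* The term $\Omega(\log k)$ is again the bound for equal weights. For the other term, let $\mathcal D_{\rm lo}$ be the point mass at $\epsilon$ and $\mathcal D'$ the point mass at $1$.

For $k\ge3$, take $L=\lfloor\sqrt{k+1}\rfloor$. Then $\gamma\le(k+1)^{-1/(2m)}$, and Lemma 3 applies with
$$\frac{w_{\rm hi}}{w_{\rm lo}}\ge\frac{1-\gamma}\epsilon\ge\frac1{2\epsilon}\min\left\{1,\frac{\ln(k+1)}{2m}\right\}.$$
For $k=2$, take $L=2$ and $\gamma=(2/3)^{1/m}$. The proof of Lemma 3 holds with $\mu=2/3$, and so with $2/11$ in place of $1/4$. This gives $\alpha=\Omega(1/(\epsilon m))$. ∎

*Proof of the lower bound in Theorem 4.* Use the same construction with $2k$ pages, of which $k+1$ are light. A light page always costs $1/T$. A heavy page costs $1$ with probability $1/(2m)$, and $1/T$ otherwise. Keeping the $k-1$ heavy pages in the cache shows that $\mathrm{OPT}\le k$.

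Each heavy page is a decoy with probability at least $1/2$, so $\mathbb E[Z]\ge(k-1)/2$. At all times, at least $|U|-k=Z+1$ pages of $U$ are outside the cache. Each is heavy with conditional probability $Z/|U|\ge Z/(2k)$. By convexity,
$$\mathbb E[\mathrm{ON}]\ge\frac T{2m}\cdot\frac{\mathbb E[Z(Z+1)]}{4k^2}\ge\frac T{2m}\cdot\frac{k^2-1}{16k^2}\ge\frac T{50m}.$$
Some fixed input attains this average. ∎

### D.2 Proof of Theorem 2

Suppose that the algorithm has expected cost at most $M$ on all such inputs with $\mathrm{OPT}\le3$. Let $J=\lfloor4M\rfloor+1$ and $D_J=1$. For $j=J-1,\dots,0$, let
$$G_j=\lceil16MJD_{j+1}\rceil,\qquad D_j=(4D_{j+1})^{G_j}.$$
Let $\eta=1/(JD_0)$.

The pages are $h$, $z$ and $a$. Their costs are uniform on $(0,1]$, $(0,\eta]$ and $(0,x]$ respectively, where $x\in[\eta,1]$ is to be chosen. A *phase of length $R$* is the sequence $h,(z,a)^R,h$. The algorithm *drops* $h$ in a phase if it evicts $h$ between the two requests for it, which forces a fetch of cost $1/2$. We pad all inputs to a common length by repeating their last request.

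We construct, for $j=0,\dots,J$, a sequence $Q_j$ of $j$ phases whose lengths sum to $\ell_j$, and a number $x_j\in[\eta D_j,1/J]$, such that:

1. $\ell_jx_j\le j/J$.
2. For every $x\in[x_j/D_j,x_j]$, the algorithm drops $h$ in each phase of $Q_j$ with probability at least $1/2$.

Start with the empty sequence and $x_0=1/J$.

**Finding distrusted scales.** Given $Q_j$, append a phase of length $1/\eta$. Let $\Theta$ be the number of its pairs $(z,a)$ that are served before $h$ is dropped. Let $f(u)$ be the expectation of $\Theta$ when the sample of $a$ equals $u$. The function $f$ does not depend on $x$.

Take $x=x_j$. Keeping $h$ during $Q_j$ and dropping it in the last phase costs at most $1+\ell_jx_j+x_j\le3$. The algorithm fetches $a$ in every pair that it serves while holding $h$. Hence
$$M\ge\frac{x_j}2\,\mathbb E[\Theta]=\frac12\int_0^{x_j}f(u)\,du .$$
Write $D=D_{j+1}$, and split $[x_j/D_j,x_j]$ into $G_j$ intervals whose endpoints have ratio $4D$. On one of them, say $[y/(4D),y]$, the integral of $f$ is at most $2M/G_j$.

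**Adding a phase.** Let $x_{j+1}=y$ and $R=\lfloor1/(Jy)\rfloor$, so that $1/(2Jy)\le R\le1/\eta$. Obtain $Q_{j+1}$ by appending a phase of length $R$ to $Q_j$. Property 1 holds because $y\le x_j$ and $Ry\le1/J$.

The range $[y/D,y]$ lies inside the previous range, so property 2 still holds for the old phases. For $x$ in this range, the sample of $a$ is below $y/(4D)$ with probability at most $1/4$. Applying Markov's inequality to the other samples,
$$\Pr[\Theta\ge R]\le\frac14+\frac1{Rx}\cdot\frac{2M}{G_j}\le\frac14+\frac{4MJD}{G_j}\le\frac12 .$$
The algorithm is online, so it behaves identically on the first $R$ pairs of the long phase and of the new phase. It therefore drops $h$ in the new phase with probability at least $1/2$.

Finally, consider $Q_J$ with $x=x_J$. Keeping $h$ throughout costs at most $1/2+\ell_Jx_J\le3$. The algorithm pays at least $J/4>M$ in expectation, a contradiction. ∎
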